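\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{law}{Law}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\title{Classes of service under free entry and arbitrary valuations:
how large a technological lead keeps a market stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parindent0.0cm
\parskip0.15cm
\maketitle

\begin{abstract}
Under economies of scale there may be no price list that covers the cost of
every class of service offered and leaves no room for profitable entry.
Call a market $K$-sustainable if every provider covers its own cost and no
entrant can collect more than $K$ times its cost. We ask how large $K$ must
be for such a market to exist. Customers buy at most one service, maximize
value minus price, and have arbitrary bounded values. Each class is sold at
one price and has its own nondecreasing cost, whose average is nonincreasing
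and unbounded at small volumes.
With $m$ possible classes, $K=O(\log\log m)$ always suffices, even for a
continuum of customers. If there are $n$ customers of equal size,
$O(\log\log n)$ also suffices, where the classical potential argument gives
$O(\log n)$. No constant suffices: some markets with fixed costs require
$K=\Omega(\log\log\log m)$. For Lehmann's technology, in which $w$ services
of quality $b$ cost $c(bw)^s$, the margin $4^{2-s}$ suffices whenever quality
ranges over a bounded interval and values are nondecreasing in quality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background}
An operator sells a low-delay network service to gamers and to a few
hospitals. The gamers provide the volume that keeps the price down.
A competitor now offers a service that is slightly worse and cheaper, and the
gamers leave. The first operator raises its price, loses more customers and
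closes. The hospitals are then available to a third operator, who may also
attract part of the clientele of the second. Does this ever stop?

Lehmann~\cite{Lehmann} described a competitive market for classes of service
in which it does, and followed that market as the price of equipment falls.
He made three assumptions about demand. Quality is one-dimensional. Each
customer has a sharp requirement and gains nothing from exceeding it.
Demand is {\em decoupled}, that is, it is the product of a function of quality
and a function of price. He pointed out that quality on the Internet has
several dimensions, and singled out the removal of decoupling as the main
theoretical problem left open.

Once all three assumptions are removed, the first difficulty is that an
equilibrium need not exist. Lehmann's technological constant, which multiplies
all costs, suggests a way to measure this failure. Let entrants pay $K$ times
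as much for their equipment as the incumbents do. If the price of equipment
halves in every period, this is a lead of $\log_2 K$ periods.
How long a lead guarantees that some market can stand? Does the answer grow
with the number of customers, or with the strength of the economies of scale?
Is some fixed lead enough for every market?

\subsection{Main results}
We keep two features of~\cite{Lehmann}: a class has a single price, and
different classes share no costs. A customer buys at most one service and
maximizes value minus price. Values are bounded and otherwise arbitrary.
Total costs are nondecreasing, and average costs are nonincreasing and
unbounded at small volumes. Section~\ref{sec:model} gives the exact
definitions. Under these assumptions we prove the following.
\begin{itemize}
\item (First Law) With $m$ possible classes, a $K$-sustainable market exists
for $K=O(\log\log m)$. The implied constant is absolute. With $n$ customers of
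equal size, $m$ may be replaced by $\min(m,n)$. No customer is turned away and
no provider is subsidized.
\item (Second Law) For every $K$ there is an instance, with fixed costs only,
that has no $K$-sustainable market. The margin needed with $m$ classes can be
$\Omega(\log\log\log m)$.
\end{itemize}
Thus no fixed lead stabilizes every market, but the lead needed grows
extremely slowly with the variety of possible services.

In the First Law, only classes of comparable cost need to be counted in $m$.
It therefore also applies to a continuum of qualities $[1,Q]^d$. If values are
nondecreasing in quality and cost depends on the volume weighted by the
product of the $d$ qualities, the margin is $O(\log d+\log\log\log Q)$.
For $d=1$ and Lehmann's cost $c(bw)^s$, a separate short argument gives the
margin $4^{2-s}$.

The constants in the two Laws are large and have not been optimized.
The two bounds do not match.

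\section{Previous work}
\label{sec:previous}
The case $K=1$ is the sustainability of the theory of contestable
markets~\cite{BPW}, and it has long been known to fail~\cite{PW}.
Existence has been proved when preferences have an ordered structure, by
Demange and Henriet~\cite{DH} and, for local public goods, by Greenberg and
Weber~\cite{GW}. See~\cite{Demange} for a survey.

For arbitrary values, the best earlier bound that we know follows from
Rosenthal's potential~\cite{Rosenthal}, as used for cost sharing
in~\cite{ADKTWR}. Assign $n$ customers to classes so as to maximize total value
minus $\sum_j\sum_{t\le w_j}C_j(t)/t$, where class $j$ has cost $C_j$ and $w_j$
customers, and charge average cost. This gives the margin
$1+\frac12+\cdots+\frac1n$, or $1/s$ when costs are proportional to $w^s$.
It gives no bound for fixed costs and a continuum of customers.
The First Law improves the dependence on $n$ exponentially and is uniform in
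the cost functions.

Three other lines of work are close to ours.
\begin{itemize}
\item Hansen and Telelis~\cite{HT} obtain $e$-approximate strong equilibria in
facility location games. Their factor applies to a customer's entire cost,
travel included, so customers may ignore gains that are much larger than the
price. Here customers respond to every gain.
\item Dobson and Karmarkar~\cite{DK}, and Fish, Gonczarowski and
Hart~\cite{FGH}, study viability and entry when there are no prices to choose.
For $m$ goods of equal cost, the margin in the model of~\cite{FGH} is shown
in~\cite{Fish} to lie between $8/3$ and about $m/2$.
\item Jiang, Munagala and Wang~\cite{JMW} find approximately stable committees
under one overall budget. A member of their committee need not attract enough
voters to pay for itself. Their theorem is the only outside result that we use
without proof.
\end{itemize}
The graded exemptions of Section~\ref{sec:count} were suggested by the
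logarithmic method for dynamic data structures~\cite{BS}. The lower bound uses
directed graphs whose existence was established in~\cite{AHLNVW}, and an
inequality from~\cite{ABCGZ}.

\section{Model and assumptions}
\label{sec:model}
The customers form a finite measure space $(I,\mu)$. The phrase
``$n$ customers'' means $n$ atoms of mass $1$. Class $j$ is worth $v_j(i)$ to
customer $i$. The functions $v_j:I\to[0,V]$ are measurable, and none of our
bounds depends on $V$. Sharp requirements are the special case in which a
customer has one value for all sufficient qualities and value $0$ for the
others.

Serving a mass $w>0$ in class $j$ costs $C_j(w)>0$. Throughout, we assume:
\begin{quotation}
{\bf Economies of scale} Each $C_j(w)$ is nondecreasing, each $C_j(w)/w$ is
nonincreasing, and $\inf_j C_j(w)/w\to\infty$ as $w\to0$.
\end{quotation}
Examples are positive fixed costs for finitely many classes, and the costs
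$c(bw)^s$ of~\cite{Lehmann}, where $b\ge1$ and $0<s<1$.

An {\em offer} is a pair $(j,p)$ of a class and a price $p>0$.
A {\em market} $S$ is a finite set of offers. The surplus of customer $i$ is
\[
u_S(i)=\max\bigl(\{0\}\cup\{v_j(i)-p:(j,p)\in S\}\bigr).
\]
Each customer takes an offer that gives this surplus, or may abstain if the
surplus is zero.

\begin{definition}
A market $S$ is {\em viable} if ties can be broken so that every offer
$(j,p)\in S$ is taken by a mass $w>0$ with $pw\ge C_j(w)$.
It is {\em $K$-sustainable} if it is viable and, for every class $j$ and price
$p$ with $w=\mu\{v_j-p>u_S\}>0$, we have $pw\le K\,C_j(w)$.
\end{definition}
We call $K$ the {\em margin}. Incumbents may make a profit. An entrant cannot
improve its ratio of revenue to cost by refusing customers, since average
cost is nonincreasing.

Say that class $j'$ {\em covers} class $j$ if $v_{j'}\ge v_j$ everywhere.
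\begin{definition}
An instance has {\em width} at most $m$ if, for all $w,f>0$, there is a set of
at most $m$ classes $j'$ with $C_{j'}(w)\le2f$ such that every class $j$ with
$C_j(w)\le f$ is covered by one of them.
\end{definition}
An instance with $m$ classes has width at most $m$.

Logarithms written $\log$ are to base $2$, and $z\vee z'$ is the pointwise
maximum. Inside $O(\cdot)$, iterated logarithms are taken to be at least $1$.
Each Claim is proved by the discussion that precedes it.

\section{Beginnings}
\label{sec:begin}
\subsection{A market without an equilibrium}
A margin is needed even when quality is one-dimensional. Take three customers
and three classes, both numbered $1,2,3$, with $C_j(w)=1+jw$. Let $v_j(i)-j$ be
$0.9$ if $j=i$, $0.7$ if $j\equiv i+1\pmod 3$, and $0$ otherwise. All values
increase with $j$.

A viable offer needs two customers and a markup $p-j\ge1/2$. So at most one
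offer is made, and in terms of markups the three cases are symmetric.
Suppose that class $1$ is offered, or that nothing is. Customer $3$ has surplus
at most $0.2$ and customer $2$ has none. Class $3$ at markup $0.6$ attracts
both and makes a profit. No market is $1$-sustainable.

\subsection{One dimension of quality}
Let the classes be the qualities $b\in[1,Q]$, with costs $c(bw)^s$ and with
$v_b$ nondecreasing in $b$. We use only the qualities
$b_t=Q\,2^{-t(2-s)/s}$, $t=0,\dots,T$, that are at least $1$. Write $v_t$ for
their values and $a_t(w)=c\,b_t^s\,w^{s-1}$ for their average costs, and put
$v_{T+1}=0$.

Treat these classes from the highest quality down. Let $u_t$ be the surplus
from the offers made before class $t$, and let $e_t=v_t-(u_t\vee v_{t+1})$.
Call a price $p$ {\em safe} if $w=\mu\{e_t>p\}$ is positive and $p\ge a_t(w)$.
If safe prices exist, their infimum $p_t$ is safe, because lowering $p$ does
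not lower $w$. In that case offer class $t$ at price $p_t$. Otherwise put
$p_t=\infty$. A customer with $e_t>p_t$ strictly prefers this offer to all
earlier ones and to every lower quality at any price. The resulting market is
therefore viable. Let $u$ be its surplus.

Put $g_t=\min(e_t^+,p_t)$. A price below $p_t$ is not safe, so
\begin{equation}
\label{eq:tail}
\mu\{g_t>a_t(w)\}<w\quad\text{for all } w>0.
\end{equation}
We also have $(v_t-u)^+\le g_t+(v_{t+1}-u)^+$. When $e_t\ge p_t$ this follows
from $u\ge v_t-p_t$, and otherwise from $u\ge u_t$ and the definition of $e_t$.
Hence $v_t-u\le\sum_{r=0}^{T-t}g_{t+r}$.

Let an entrant $(b,p)$ attract a mass $w>0$, and let $b_t$ be the lowest of our
qualities with $b_t\ge b$. Apply~(\ref{eq:tail}) to each $g_{t+r}$ with mass
$w2^{-r-1}$. The exceptional sets have total mass less than $w$, so some
attracted customer lies in none of them. Therefore
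\[
p<\sum_{r=0}^{T-t}a_{t+r}(w2^{-r-1})
\le a_t(w)\sum_{r\ge0}2^{1-s-r}
=2^{2-s}a_t(w)\le4^{2-s}\,\frac{c(bw)^s}{w}.
\]
\begin{claim}
\label{claim:line}
For qualities in $[1,Q]$, costs $c(bw)^s$ and values nondecreasing in quality,
a $4^{2-s}$-sustainable market exists.
\end{claim}
This argument works because each class is protected against a single rival,
which is cheaper to provide. It fails when many incomparable classes have the
same cost. The next two sections treat that case.

\section{Counting dissatisfied customers}
\label{sec:count}
Fix a finite nonempty set $O$ of options. Each $o\in O$ has a {\em quota}
$w_o>0$ and gives customer $i$ a surplus $v_o(i)$, where $v_o$ is bounded and
measurable. For $T\subseteq O$ put $w(T)=\sum_{o\in T}w_o$ and
$v_T=\max_{o\in T}v_o$, with $v_\emptyset=-\infty$. Let $W=w(O)$ and let
$w_{\min}$ be the least quota. A {\em profile} is a bounded measurable function
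$z$ on $I$.

We want a measure $\Gamma(z)$ of the pressure for entry when customers have
surplus $z$. It should rise little when few customers are hurt, however badly
they are hurt.

Theorem~1 of~\cite{JMW} says the following. Given finitely many voters with
monotone preferences over sets of weighted candidates, and a budget $B>0$, there
is a set $T$ with $w(T)\le B$ such that, for every set $T'$ of positive weight,
the fraction of voters who strictly prefer $T'$ to $T$ is less than
$32\,w(T')/B$.

Let customers rank sets $T$ by $v_T$. There are finitely many rankings and
finitely many sets. Approximating masses by rationals thus extends the theorem,
with a weak inequality, to any measurable set $X$ of customers with
$\mu(X)>0$. For every $\delta>0$ we obtain $T\subseteq O$ with
\begin{equation}
\label{eq:jmw}
w(T)\le\frac{32\,\mu(X)}{\delta},\qquad
\mu\bigl(X\cap\{v_o>v_T\}\bigr)\le\delta w_o\ \text{ for all } o\in O.
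\end{equation}

Let $R$ be a positive integer such that
\begin{equation}
\label{eq:R}
2^R\ge4\min(W,\mu(I))/w_{\min}.
\end{equation}
For $r=0,\dots,R$, let $D_r(z)$ be the infimum of $\mu(X)$ over the sets $X$
that satisfy
\begin{equation}
\label{eq:exempt}
\mu\bigl(\{v_o>z\}\setminus X\bigr)\le\frac{r}{4R}\,w_o
\quad\text{for all } o\in O.
\end{equation}
This is the mass of customers who must be exempted for all options to have
small demand. It is nonincreasing in $r$. Define
\[
\Gamma(z)=\min\Bigl(2W,\ 512R\sum_{r=0}^{R}D_r(z)\Bigr),\qquad L=512R(R+1).
\]
If $z'\ge z$ outside a set $Y$, adding $Y$ to $X$ shows that
$D_r(z')\le D_r(z)+\mu(Y)$. Hence $\Gamma(z')\le\Gamma(z)+L\mu(Y)$.

Suppose now that $\mu\{v_o>z\}>w_o/2$ for some $o$. We look for options that
lower $\Gamma$ by more than their total quota. If $\Gamma(z)=2W$, take $T=O$,
for which $\Gamma(z\vee v_T)=0$.

Otherwise $D_0(z)\le\min(W,\mu(I))$, while $D_R(z)\ge w_{\min}/4$.
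By~(\ref{eq:R}) there is an $r<R$ with $D_{r+1}(z)\ge D_r(z)/2$. Write
$D=D_{r+1}(z)\ge w_{\min}/4$, and choose $X$ satisfying~(\ref{eq:exempt}) for
this $r$ with $0<\mu(X)\le3D$. Apply~(\ref{eq:jmw}) with $\delta=1/(4R)$. The
set $T$ obtained has $w(T)\le384RD$, and for every $o\in O$,
\[
\mu\{v_o>z\vee v_T\}
\le\mu\bigl(\{v_o>z\}\setminus X\bigr)+\mu\bigl(X\cap\{v_o>v_T\}\bigr)
\le\frac{r+1}{4R}\,w_o.
\]
So $D_{r+1}(z\vee v_T)=0$, and no other term increases. Thus $\Gamma$ falls by
at least $512RD\ge w(T)+w_{\min}$.

\begin{claim}
\label{claim:gamma}
Under~(\ref{eq:R}), the function $\Gamma$ has these properties.
\begin{enumerate}
\item[(i)] $0\le\Gamma\le2W$.
\item[(ii)] If $z'\ge z$ outside $Y$, then $\Gamma(z')\le\Gamma(z)+L\mu(Y)$.
\item[(iii)] If $\mu\{v_o>z\}>w_o/2$ for some $o\in O$, then some
$T\subseteq O$ has $\Gamma(z\vee v_T)\le\Gamma(z)-w(T)-w_{\min}$.
\end{enumerate}
\end{claim}

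\section{Existence of a sustainable market}
\label{sec:exist}
The harm done by a price increase can be measured in money, or by the number
of customers hurt. We combine the two measures. The second loses a factor $L$,
so it is the better one only for entrants whose price is smaller than the
increase by about that factor. Money is then needed across only $O(\log L)$
doublings of the price, and this determines the margin.

Assume width at most $m$. Put $M=m$, or $M=\min(m,n)$ if there are $n$
customers. We refer to $M=n<m$ as the case of {\em few customers}. Define
\begin{align*}
&g=\lceil\log(M+1)\rceil,\qquad \beta=3\lceil\log g\rceil+48,\qquad
\eta=g+4\beta,\\
&\alpha=2^{-10}/\beta,\qquad R=2\eta,\qquad K=2^{16}\beta.
\end{align*}
We have $\eta\le5\beta g$, and $25(3t+48)^3\le2^{t+26}$ for all integers
$t\ge0$. Taking $t=\lceil\log g\rceil$ gives $2^{22}\beta\eta^2\le2^\beta$.
Since $L\le2^{12}\eta^2$ and $M\le2^g$, it follows that
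\begin{equation}
\label{eq:param}
L\le\alpha2^\beta,\qquad 2M\beta\eta\le\alpha2^\eta.
\end{equation}

\subsection{Plans and cells}
A {\em plan} is a triple $o=(j,k,l)$, with $k,l$ integers, such that
$C_j(2^l)\le2^{k+l}$. Its price is $p_o=2^k$, its quota is $w_o=2^l$, and
$v_o=v_j-p_o$. The offer $(j,p_o)$ covers its cost at every volume of at least
$w_o$. The {\em successor} of $o$ is $(j,k+1,l-1)$. It is again a plan, because
$C_j$ is nondecreasing.

For each $k,l$ with $2^k\le V$ and $2^l\le\mu(I)$, apply the definition of
width with $w=2^l$ and $f=2^{k+l-1}$. This gives at most $m$ plans $(j,k,l)$,
which we call {\em test plans}. In the case of few customers, keep only those
with $l\ge0$. Let ${\cal P}$ consist of the test plans and their iterated
successors of price at most $V$.

The set ${\cal P}$ is finite. Indeed, choose $w_0>0$ such that $C_j(w)>Vw$ for
all $j$ and all $w\le w_0$. Every plan in ${\cal P}$ has $w_0<w_o\le\mu(I)$ and
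$Vw_0/\mu(I)\le p_o\le V$.

For integers $a,b$, the {\em cell} $\gamma=(a,b)$ is the set of test plans with
\[
(a-1)\beta<k\le a\beta,\qquad (b-1)\eta<l\le b\eta.
\]
Empty cells are ignored. Put $P_\gamma=2^{a\beta}$ and
$\rho_\gamma=2^{2-a-b}$, and let $W_\gamma$ be the total quota of the cell.
If $M=m$, then~(\ref{eq:param}) gives
\begin{equation}
\label{eq:W}
2W_\gamma\le2m\beta\eta\,2^{b\eta}\le\alpha2^{(b+1)\eta}.
\end{equation}
All quotas in the cell exceed $2^{(b-1)\eta}$, so~(\ref{eq:R}) holds for the
cell. In the case of few customers it holds because $w_{\min}\ge1$ and
$4n\le2^R$. Let $\Gamma_\gamma$ be the function of Claim~\ref{claim:gamma} for
the cell $\gamma$.

\subsection{The potential}
Imagine that customers may be compensated, at rate $\alpha$, before the
pressure for entry is measured. For a profile $u$, take the infimal convolution
\[
\Psi_\gamma(u)=\inf_{z\ge u}
\Bigl[\alpha\int(z-u)\,d\mu+P_\gamma\,\Gamma_\gamma(z)\Bigr].
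\]
If $u'\ge u$, replacing $z$ by $z\vee u'$ shows that
$\Psi_\gamma(u')\le\Psi_\gamma(u)$. If instead $u'=u$ outside $Y$ and
$u-p\le u'\le u$ on $Y$, then
\begin{equation}
\label{eq:three}
\Psi_\gamma(u')-\Psi_\gamma(u)\le
\min\bigl(\alpha p\,\mu(Y),\ P_\gamma L\,\mu(Y),\ 2P_\gamma W_\gamma\bigr).
\end{equation}
For the first bound, keep $z$ unchanged. For the second, replace $z$ by $u'$ on
$Y$ and use Claim~\ref{claim:gamma}(ii). For the third, take $z=u'$ and use
Claim~\ref{claim:gamma}(i).

Give the plan $o=(j,k,l)$ the {\em credit} $\chi_o=2^{k+l-k/\beta-l/\eta}$.
A test plan in cell $\gamma$ satisfies
\begin{equation}
\label{eq:credit}
\chi_o\le\rho_\gamma\,p_ow_o\le\rho_\gamma P_\gamma w_o.
\end{equation}
For $S\subseteq{\cal P}$ put $u_S=0\vee v_S$ and
\[
F(S)=\sum_{o\in S}\chi_o+\sum_\gamma\rho_\gamma\Psi_\gamma(u_S).
\]
Fix a set $S$ that minimizes $F$, and write $u=u_S$. We show that its offers
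form a $K$-sustainable market.

\subsection{Every provider covers its cost}
Let $o=(j,k,l)\in S$, and let $Y=\{v_o>u_{S\setminus\{o\}}\}$ be the customers
who strictly prefer $o$ to every alternative. Suppose that $\mu(Y)<w_o$.
Replace $o$ by its successor, or delete it if $2p_o>V$. In both cases only the
customers of $Y$ lose surplus, and each loses at most $p_o$.

Since $\eta\ge4\beta$, and $2^{-t}\le1-t/2$ for $0\le t\le1$, the total credit
falls by at least
\begin{equation}
\label{eq:gain}
\chi_o\bigl(1-2^{-1/\beta+1/\eta}\bigr)\ge\frac{3}{8\beta}\,\chi_o.
\end{equation}
For a cell $\gamma=(a,b)$ put $x=a+1-k/\beta$ and $y=b+1-l/\eta$.
By~(\ref{eq:param}) and~(\ref{eq:W}), the three bounds in~(\ref{eq:three}) are
at most $\alpha2^{k+l}$ times $1$, $2^{\beta x}$ and $2^{\beta x+\eta y}$
respectively. Also $\rho_\gamma2^{k+l}=16\,\chi_o2^{-x-y}$. The term of $F$
belonging to $\gamma$ therefore rises by at most $16\,\alpha\chi_o2^{E}$, where
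\[
E=-x-y+\min(0,\ \beta x,\ \beta x+\eta y).
\]
In all cases $E\le-|x|/2-|y|$. To see this, bound the minimum from above
\begin{itemize}
\item by $0$ if $x\ge0$ and $y\ge0$,
\item by $\beta x$ if $x<0$ and $y\ge0$,
\item by $\beta x+\eta y$ if $x<0$ and $y<0$,
\item by $(\beta x+\eta y)/(2\beta)\le x/2+2y$ if $x\ge0$ and $y<0$.
\end{itemize}
In the case of few customers~(\ref{eq:W}) is not available, but it is not
needed. There $b\ge0$ and $l\le g\le\eta$, so $y\ge0$ and only the first two
bounds are used.

For $0<q<1$, the sum of $q^{|x|}$ over any translate of the integers is at most
$(1+q)/(1-q)$. Hence the sum of $2^{-|x|/2-|y|}$ over the cells is at most
$6\cdot3$. The second part of $F$ rises by at most
$288\,\alpha\chi_o=9\chi_o/(32\beta)$. This is less than~(\ref{eq:gain}), which
contradicts the choice of $S$.

\begin{claim}
\label{claim:viable}
Every plan of $S$ is strictly preferred to all alternatives by a mass at least
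equal to its quota. The offers of $S$ form a market that is viable however ties
are broken.
\end{claim}

\subsection{No entrant exceeds the margin}
Suppose that $(j,p)$ attracts a set $X$ of mass $w>0$ with $pw>KC_j(w)$.
Choose integers $k,l$ with
\[
2^l\le w<2^{l+1},\qquad 4p/K\le2^k<8p/K.
\]
Then $2^k<p\le V$ and $C_j(2^l)\le C_j(w)<pw/K<2^{k+l-1}$. With $n$ customers
we also have $l\ge0$. So there is a test plan $o=(j',k,l)$ such that $j'$ covers
$j$. Since $p>2^{13}\beta\,p_o$,
\begin{equation}
\label{eq:bigstep}
\mu(X)\ge w_o,\qquad v_o-u>p-p_o\ge4p_o/\alpha\ \text{ on } X.
\end{equation}
Let $\gamma$ be the cell of $o$, with least quota $w_{\min}$. Choose $z\ge u$
that attains $\Psi_\gamma(u)$ up to an error $\varepsilon<p_ow_{\min}$.
There are two cases.

Suppose first that $\mu\{v_o>z\}>w_o/2$. Take $T$ from
Claim~\ref{claim:gamma}(iii). Pointwise,
$0\le(z\vee v_T)-(u\vee v_T)\le z-u$. Therefore
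\[
\Psi_\gamma(u\vee v_T)\le\Psi_\gamma(u)+\varepsilon
-P_\gamma\bigl(w(T)+w_{\min}\bigr)<\Psi_\gamma(u)-P_\gamma w(T).
\]
The terms of the other cells do not increase. By~(\ref{eq:credit}),
$F(S\cup T)<F(S)$.

Suppose next that $\mu\{v_o>z\}\le w_o/2$. Then $X'=X\cap\{v_o\le z\}$ has mass
at least $w_o/2$. Replace $u$ by $u\vee v_o$ and $z$ by $z\vee v_o$. This
increases neither $\Gamma_\gamma(z)$ nor the difference $z-u$. On $X'$ the
difference falls by at least $4p_o/\alpha$, by~(\ref{eq:bigstep}). Therefore
\[
\Psi_\gamma(u\vee v_o)\le\Psi_\gamma(u)+\varepsilon-2p_ow_o
<\Psi_\gamma(u)-p_ow_o.
\]
By~(\ref{eq:credit}), $F(S\cup\{o\})<F(S)$. Both cases contradict the choice of
$S$. Together with Claim~\ref{claim:viable}, this proves our first result.

\begin{law}[First Law]
Under the assumptions of Section~\ref{sec:model}, every instance of width at
most $m$ has a $K$-sustainable market with
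\[
K=2^{16}\bigl(3\lceil\log\lceil\log(m+1)\rceil\rceil+48\bigr)=O(\log\log m).
\]
If there are $n$ customers, $m$ may be replaced by $\min(m,n)$.
\end{law}

\section{No fixed margin suffices}
\label{sec:lower}
We now construct instances in which opening a class closes some smaller ones
and strands their customers. Those customers can be served only by classes that
are, in a certain sense, newer. Customers who have $d$ newer classes to choose
from leave a share of about $1/d$ to an entrant. One entrant is newer than all
the incumbents together, and it collects a harmonic sum of such shares.

\subsection{Two facts about directed graphs}
A finite order has no element newer than its newest one, so we use a directed
graph without short cycles instead. The graphs we need were obtained
in~\cite{AHLNVW}. We give a direct construction in order to bound their size.

Fix integers $k\ge1$ and $l\ge2$, and a palette of $2l^k$ colors. A vertex is a
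sequence $(A_0,\dots,A_k)$ of sets of colors such that $|A_0|=1$,
$|A_t|\le l^t$, and $A_0\cap A_t=\emptyset$ for $t\ge1$. Draw an arc $A\to A'$
if $A_{t+1}\supseteq A'_t$ for all $t<k$.

A directed cycle of length $t\le k$ through $A$ would give $A_0\subseteq A_t$,
so there is none. Given at most $l$ vertices, let $A_{t+1}$ be the union of
their sets of index $t$. Since $l+\cdots+l^k<2l^k$, a color remains for $A_0$.

\begin{claim}
\label{claim:graph}
There is a directed graph with at most $2^{2(k+1)l^k}$ vertices and no directed
cycle of length at most $k$, in which every set of at most $l$ vertices has a
common in-neighbor.
\end{claim}

Next, a nonempty loopless directed graph whose in-degrees $d(x)$ are all
positive has a directed cycle of length at most $2\varphi$, where
$\varphi=\sum_x1/(d(x)+1)$. This is due to Aharoni, Berger, Chudnovsky, Guo and
Zerbib~\cite{ABCGZ}, and we recall the argument. Deleting a vertex $y$ changes
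$\varphi$ by
\[
-\frac1{d(y)+1}+\sum_{x:\,y\to x}\frac1{d(x)(d(x)+1)}.
\]
These numbers sum to zero. Call $y$ essential if it is the only in-neighbor of
some vertex. Its number is then nonnegative. So, as long as there are
inessential vertices, one of them can be deleted without increasing $\varphi$,
and in-degrees stay positive. When all vertices are essential, all in-degrees
equal $1$. The remaining graph has a cycle, and its number of vertices is twice
its value of $\varphi$.

Now take a graph with no directed cycle of length at most $k$. Give its
vertices weights $\omega_x>0$ of sum $Z$, and put $d_x=\sum_{y\to x}\omega_y$.
If all $d_x$ are positive, then
\begin{equation}
\label{eq:ch}
\sum_x\omega_x/d_x\ge k/2.
\end{equation}
For integer weights, replace $x$ by $\omega_x$ copies and apply the preceding
paragraph. The general case follows by scaling and continuity.

We need a version that allows $d_x=0$. Let $0<a\le Z$, and let $N(t)$ be the
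weight of $\{x:d_x\le t\}$. If $N(t)\ge t/2$ for all $t\in[a,Z]$, then
\[
\sum_x\frac{\omega_x}{d_x+a}=\int_0^\infty\frac{N(t)\,dt}{(t+a)^2}
\ge\int_a^Z\frac{dt}{8t}=\frac18\ln\frac Za.
\]
Otherwise take $t\in[a,Z]$ with $N(t)<t/2$, and delete the vertices with
$d_x\le t$. Some vertices remain, and each keeps an in-weight
$d'_x>d_x/2>(d_x+a)/4$. Applying~(\ref{eq:ch}) to the remaining graph shows that
the same sum is at least $k/8$.

\begin{claim}
\label{claim:harmonic}
In a weighted directed graph with no directed cycle of length at most $k$, and
for $0<a\le Z$,
\[
\sum_x\frac{\omega_x}{d_x+a}\ge\frac18\min\Bigl(k,\ \ln\frac Za\Bigr).
\]
\end{claim}

\subsection{Classes and customers}
Fix an integer $K\ge1$ and put
\[
H=2^9K,\qquad\Lambda=2^{2H},\qquad B=2^\Lambda,\qquad f=\frac1{32K}.
\]
Take the graph of Claim~\ref{claim:graph} with $k=\Lambda$ and $l=\Lambda B$.
There are two kinds of classes, and all costs are fixed costs.
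\begin{itemize}
\item A {\em main class} $x$ consists of a vertex and a word
$\theta_x\in\{0,1\}^\Lambda$. It costs $1$. We write $y\to x$ if there is an arc
from the vertex of $y$ to that of $x$. This relation also has no cycle of length
at most $\Lambda$.
\item For each main class $x$ and each $r=1,\dots,2H$, there is a
{\em side class} $(x,r)$. It costs $f$.
\end{itemize}
A {\em crowd of depth $D$}, for an integer $2\le D\le\Lambda$, is a population
divided evenly among the words $\sigma\in\{0,1\}^\Lambda$. It accepts certain
main classes. A member with word $\sigma$ values an accepted class $y$ at
\[
\max\bigl(0,\ \lambda(\sigma,\theta_y)-\Lambda+D\bigr)\le D,
\]
where $\lambda$ is the length of the longest common prefix. The customers are
listed below. All values not mentioned are zero.
\begin{itemize}
\item The {\em initial crowd} has mass $B/32$ and depth $\Lambda$. It accepts
all main classes.
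\item The {\em regulars} of $(x,r)$ have mass $2^{-r}/8$. They value $(x,r)$ at
$2^r$ and $x$ at $2^{r+1}$.
\item For $H<h\le2H$ and $1\le r\le h$, the crowd $(x,r,h)$ has mass $f2^{-h}/8$
and depth $2^h$. It accepts the main classes $y$ with $y\to x$. Its members also
value $(x,r)$ at $2^{h+1}$.
\end{itemize}

\subsection{Who is stranded}
Suppose that a $K$-sustainable market exists, and fix choices of the customers
that make it viable. No class is offered at two prices, since the dearer offer
would have no customers. Let $S$ be the set of main classes offered, and let
$p_x$ be the price of $x\in S$. We shall repeatedly use the bound
\begin{equation}
\label{eq:geom}
\sum_{r:\,2^{r+1}\ge p}2^{-r}\le4/p.
\end{equation}

{\em If $x\in S$ and $p_x\le2^r$, then $(x,r)$ is not offered.}
Its regulars strictly prefer $x$. By~(\ref{eq:geom}), its crowds pay at most
$f/2$ at any price, which does not cover the cost.

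{\em If $x\notin S$ or $p_x\ge2^{r+1}$, then no member of a crowd $(x,r,h)$ buys
a main class.} Indeed, $(x,r)$ must be offered at a price of at most $2^r$.
Otherwise its regulars have no surplus, and an entrant offering $(x,r)$ at price
$2^{r-1}$ collects at least $1/16=2Kf$. The members of $(x,r,h)$ thus obtain at
least $2^h$ from the side class, and less from every main class.

By~(\ref{eq:geom}), a class $x\in S$ collects at most $1/2$ from regulars. It
must therefore serve crowd members of mass at least $1/(2p_x)$. In particular
$p_x\le\Lambda$. On the other hand, the crowds attached to $x$ that can buy main
classes have total mass at most
\[
\sum_{r:\,2^{r+1}>p_x}\ \sum_{h\ge r}\frac{f2^{-h}}8\le\frac f{p_x}
\le\frac1{4p_x}.
\]
So $\sum_{x\in S}1/(2p_x)\le B/32+\sum_{x\in S}1/(4p_x)$. Put
$\omega_x=2^{-p_x}$ and $Z=\sum_{x\in S}\omega_x$. We conclude that
\begin{equation}
\label{eq:budget}
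Z\le\sum_{x\in S}\frac1{p_x}\le\frac B8,\qquad|S|\le\Lambda B.
\end{equation}

\subsection{The entrant}
By~(\ref{eq:budget}), some vertex has an arc to the vertex of every class in
$S$. Consider an entrant who offers, at price $1$, the main class formed by this
vertex and a uniformly random word $\theta$. The initial crowd accepts it, and
so does every crowd attached to a class of $S$.

Take any such crowd, of depth $D$, that has no side class on offer. Let $d$ be
the sum of $\omega_y$ over the classes $y\in S$ that it accepts and that have
$p_y\le D$. Dearer classes give it no surplus. Put $a=2^{\Lambda-D}$, and let $t$
be the least integer with $2^t\ge\max(a,2d)$. Then $2^t\le4(d+a)$, and
$\Lambda-D\le t\le\Lambda-2$ by~(\ref{eq:budget}).

A member has surplus above $t-\Lambda+D$ only if
$\lambda(\sigma,\theta_y)>t+p_y$ for one of those classes $y$. Such members form
a fraction of at most $d2^{-t}\le1/2$. Each of the other members strictly prefers
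the entrant when $\lambda(\sigma,\theta)\ge t+2$, which has probability
$2^{-t-2}$. So the expected fraction of the crowd that is attracted is at least
\begin{equation}
\label{eq:share}
2^{-t-3}\ge\frac1{32(d+a)}.
\end{equation}

Apply this first to the initial crowd, for which $d=Z$ and $a=1$. The entrant
attracts a mass of at most $K$ for every $\theta$. Hence
$Z+1\ge B/(2^{10}K)$, and $Z\ge B/(2^{11}K)$.

Now fix $h$ with $H<h\le2H$. Put $D=2^h$, $a=B2^{-D}$ and
$S_h=\{x\in S:p_x\le D\}$. Since $D>2^H$ and $H=2^9K$, the weight $Z_h$ of $S_h$
satisfies
\[
Z_h\ge Z-\Lambda B2^{-D}\ge\frac B{2^{12}K},\qquad
\ln\frac{Z_h}a\ge D\ln2-\ln(2^{12}K)\ge\frac D2.
\]
Let $d_x$ be the in-weight of $x$ within $S_h$. As $\Lambda\ge D$,
Claim~\ref{claim:harmonic} gives
\begin{equation}
\label{eq:depth}
\sum_{x\in S_h}\frac{\omega_x}{d_x+a}\ge\frac D{16}.
\end{equation}
For $x\in S_h$, let $r_0\le h$ be the least positive integer with
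$2^{r_0}\ge p_x$. Note that $r_0\le2^{p_x}$. The crowds $(x,r,h)$ with
$r_0\le r\le h$ have no side class on offer, and their number is
\[
h-r_0+1\ge h/r_0\ge H\omega_x.
\]
Each has mass $f/(8D)$, and~(\ref{eq:share}) applies to it with $d=d_x$.
By~(\ref{eq:depth}), the expected mass attracted from these crowds, over all
$x\in S_h$, is at least
\[
\frac f{8D}\cdot\frac H{32}\cdot\frac D{16}=\frac{fH}{2^{12}}.
\]
There are $H$ values of $h$, and they involve different customers. The expected
revenue of the entrant is therefore at least $fH^2/2^{12}=2K$, while its cost is
$1$. Some word $\theta$ contradicts $K$-sustainability.

It remains to count. The number $m$ of classes is $B(2H+1)$ times the number of
vertices, and $(\Lambda B)^\Lambda\le2^{2\Lambda^2}$. Hence
$\log m\le2^{3\Lambda^2}$ and $\log\log\log m\le4H+2\le2^{12}K$.

\begin{law}[Second Law]
For every integer $K\ge1$ there is an instance with fixed costs, finitely many
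types of customers and $m$ classes, where $\log\log\log m\le2^{12}K$, that has no
$K$-sustainable market.
\end{law}

\section{The general picture}
\label{sec:picture}
Let $K^*(m)$ be the infimum of the margins that can be attained in all instances
of Section~\ref{sec:model} of width at most $m$. The two Laws give
\[
\Omega(\log\log\log m)\le K^*(m)\le O(\log\log m).
\]

To return to the Internet, let quality be a vector $b\in[1,Q]^d$, and let values
be nondecreasing in each coordinate. Let $w$ services cost
$c\,\Phi(b_1\cdots b_d\,w)$, where $\Phi$ is any cost function satisfying our
assumption of economies of scale. Round each coordinate up to the grid
$Q2^{-t/d}$, $t=0,1,\dots$. The rounded class covers the original one and costs
at most twice as much. The width is thus at most $(1+d\log Q)^d$, and the First
Law gives the margin
\[
O(\log d+\log\log\log Q).
\]
The bound does not depend on the distribution of demand, on $\Phi$, or on the
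technological constant $c$.

A market that is $K$-sustainable at the constant $c$ is, by definition,
$(Kc/c')$-sustainable at every $c'\le c$. So the margin $2K$ can be maintained
throughout a decline in the price of equipment by revising the classes and
prices once each time that price halves.

\section{Further work and conclusions}
\label{sec:conclusion}
In this model, the worst-case lead that incumbents need is governed by the
variety of services of comparable cost. When that variety is bounded, a bounded
lead suffices for all values, all population sizes and all economies of scale.
When it is not, no fixed lead suffices.

The true order of $K^*(m)$ remains open, between $\log\log\log m$ and
$\log\log m$. The proof of the First Law gives no efficient algorithm and does
not show that unguided entry and exit reach a sustainable market. We also do not
know whether its bound survives if every incumbent must make exactly zero
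profit. The lower bound uses classes of two different costs, so it does not
settle the question of~\cite{FGH} about goods of equal cost. Finally, we have
kept the assumption of~\cite{Lehmann} that different classes share no costs.

\end{document}
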